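\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\err}{\mathsf{err}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title{Multigroup Robust Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multigroup robust learner, as defined by Hu, Peale and Shen, protects the \emph{mean} prediction on each of many overlapping groups from corruption of the training data outside that group. They asked whether the \emph{decisions} made from the predictions can be protected too. We answer this question and find the optimal rate. We construct an omnipredictor for which corruption outside a group of mass $q$ changes the individual predictions inside it by about $q\log(2/q)/\log n$ in $\ell_1$, where $n$ is the sample size. After a small random perturbation, the decisions for every bounded loss are protected as well. The logarithmic rate cannot be improved: with only $O(\log n)$ binary attributes, every agnostic classifier lets outside labels move some group's acceptance rate by $\Omega(1/\log n)$, and likewise some group's error rate. Finally, for label corruption we determine the sample complexity of protecting individual predictions, up to a polynomial, for every family of groups closed under complement. At error $\varepsilon$, it is governed by the number of cells in a Venn diagram of $1/\varepsilon$ groups.
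\end{abstract}

\section{Introduction}

Errors in a training set are often concentrated in one part of the population. People elsewhere in the population, whose own records are correct, can reasonably ask not to be affected. Hu, Peale and Shen \cite{HPS} formalized this request as \emph{multigroup robustness}. Fix a family $\cC$ of overlapping groups, and let $p$ and $p'$ be trained on a clean dataset $S$ and a corrupted dataset $S'$. They showed that polynomially many samples suffice to bound
\[
\bigl|\bE[(p(x)-p'(x))\one_C(x)]\bigr|
\]
by $\varepsilon$ plus the amount of corruption inside $C$, for all $C\in\cC$ at once.

\paragraph{From means to decisions} A group can be harmed while its mean prediction stays fixed. Suppose a lender accepts applicants who score above $1/2$, and everyone in $C$ scores $0.6$. If corruption elsewhere moves half of these scores to $0.4$ and half to $0.8$, then half of the group is rejected. Hu, Peale and Shen noted this gap. Their method extends to \emph{omnipredictors}, whose predictions can be post-processed into good actions for many losses, and they left open whether the resulting actions are multigroup robust \cite[Section 6.3]{HPS}.

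\paragraph{Overlapping groups cannot be isolated} We show that at polynomial sample size the answer is no, for every algorithm. Any classifier that competes with the two constant classifiers lets outside labels change some group's acceptance rate by $\Omega(1/\log n)$. Robustness error $\varepsilon$ therefore requires $2^{\Omega(1/\varepsilon)}$ samples. For groups of mass $q$ the lower bound is $\Omega(q\log(1/q)/\log n)$. Measured per member, this is larger for smaller groups, and it is a constant when $q=n^{-\Omega(1)}$.

\paragraph{Achieving the optimal rate} Our main algorithm matches this bound, and does so with the absolute value \emph{inside} the expectation. For every group $C$, of any mass $q$, it guarantees
\[
\bE\bigl[|p(x)-p'(x)|\,\one_C(x)\bigr]=O\Bigl(\dist_C(S,S')+\frac{q\log(2/q)}{\log N}+N^{-1/9}\Bigr).
\]
Here $\dist_C$ is the fraction of records inserted, deleted or relabeled inside $C$, and $N$ is roughly $n$ divided by the dimension of the groups and benchmarks. The output is also an omnipredictor on every group, with polynomially small error. The algorithm fits $\Theta(\log N)$ models under geometrically decreasing complexity penalties and averages them.

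\paragraph{Which families are hard?} Disjoint groups can be protected by training separate models, so the cost must depend on how the groups overlap. We show that the right measure of overlap is the dual shatter function $\pi(k)$, the largest number of cells in a Venn diagram of $k$ groups.

\subsection{Our Contributions}
\begin{itemize}
\item We prove a lower bound on the influence of outside labels on a group's acceptance rate and error rate. It holds for randomized learners and i.i.d.\ data (Theorem~\ref{thm:lower}).
\item We give a deterministic learner whose individual predictions are robust at the matching rate against an adversary who sees the sample (Theorem~\ref{thm:robust}). It is an omnipredictor (Theorem~\ref{thm:omni}), and its smoothed decisions are multigroup robust (Corollary~\ref{cor:decisions}).
\item For every complement-closed family of VC dimension $d$, we show that the sample complexity under label corruption is $(\pi(\lceil1/\varepsilon\rceil)\,d/\varepsilon)^{\Theta(1)}$, with absolute constants in the exponent (Theorem~\ref{thm:char}).
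\end{itemize}
These results are statistical. Our algorithms do not run in polynomial time, and Section~\ref{sec:remarks} describes an obstacle to making them do so.

\section{Related Work}

\paragraph{Subgroups and Data Corruption} Jagielski et al.\ \cite{Jag} give poisoning attacks on subpopulations, and Rolf et al.\ \cite{Rolf} show that data from one source can hurt performance on other groups. The closest work is \cite{HPS}, which uses multiaccuracy \cite{HKRR} to control group means. We know of no earlier upper or lower bound of this kind for decisions or individual predictions on general overlapping groups.

\paragraph{Omniprediction and Multicalibration} Omnipredictors were introduced in \cite{GKRSW}. On clean data, omniprediction, its group-wise version and multicalibration all have polynomial sample complexity \cite{OKK,Pan,CLNR,NR}. Our lower bound applies to the decisions produced by all of these algorithms. Adding noise to a prediction before acting on it is a known device; see \cite{GSTT}.

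\paragraph{Stability from Growing Models} A bounded loss cannot drop substantially at many model sizes. B{\l}asiok et al.\ \cite{BGH} use this to obtain multicalibration, and Dwork and Tankala \cite{DT} use it to fool tests larger than the predictor. Eaton et al.\ \cite{Eaton} use it to show that models trained on the \emph{same} distribution agree: at some size below $2^K$, their mean squared distance is $O(1/K)$. We build on this idea. In our setting the datasets agree only on an unknown group, and we need distance $1/K$ where a single good size would give $1/\sqrt K$. We gain the difference by averaging over sizes. The analysis adapts optimistic online learning \cite{Chiang,RS} and the be-the-leader argument \cite{KV}.

\paragraph{Complexity Measures and Set Systems} The induction over random functions in our lower bound is the one Razborov \cite{Raz} used to bound submodular complexity measures; see also \cite{Pot}. The link between dual shatter functions and low crossing numbers is due to Chazelle and Welzl \cite{CW}. The principle that one value of a shatter function controls later values is studied in \cite{BG,AMS}. We prove the version of it that we need.

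\section{Preliminaries and Notation}

The domain $X$ is finite and $\cC\subseteq2^X$. A dataset is a multiset of records in $X\times\{0,1\}$, and a learner maps datasets to predictors $X\to[0,1]$. The learner knows the size $n$ of the clean sample. For a dataset $S$ of any size, we write $\bE_S[f]=\frac1n\sum_{(x,y)\in S}f(x,y)$.

Let $\dist_C(S,S')$ be $1/n$ times the least number of insertions, deletions and label flips that turn the records of $S$ in $C$ into the records of $S'$ in $C$. Logarithms are base $2$, and $O(\cdot)$ hides only absolute constants. We write $v_+=\max\{v,0\}$ and $\phi(v)=\max\{-1,\min\{v,1\}\}$.

\section{Multigroup Robustness Beyond the Mean}

We prove upper bounds for a strong definition and lower bounds for a weak one.

\begin{definition}[Individual Multigroup Robustness]\label{def:ind}
A deterministic learner $\cA$ is \emph{$(\cC,n,\varepsilon,\delta)$-individually robust with coefficient $c$} if, for every distribution $\cD_X$, the following holds with probability at least $1-\delta$ over i.i.d.\ points $x_1,\dots,x_n\sim\cD_X$. For every labeling $S$ of these points, every dataset $S'$ of at most $2n$ records, and every $C\in\cC$,
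\[
\bE_{\cD_X}\bigl[|\cA(S)-\cA(S')|\,\one_C\bigr]\le c\cdot\dist_C(S,S')+\varepsilon .
\]
If this is required only when $S'$ is another labeling of $x_1,\dots,x_n$, we speak of robustness \emph{against label corruption}.
\end{definition}

The definition in \cite{HPS} charges only for the net change in the number of positive labels in $C$. For individual predictions, every flip has to be counted. Exchanging the labels of two equally frequent points in $C$ makes no net change, yet an accurate learner must respond to it.

For the weak definition, consider a possibly randomized learner that outputs a possibly randomized classifier. Fix $\cD_X$. For $f:X\to[0,1]$, let $\cD_f$ have marginal $\cD_X$ and $\Pr[y=1\mid x]=f(x)$. Let $a_f(x)$ be the overall probability that $x$ is classified as $1$ after training on $n$ samples from $\cD_f$. Put
\[
\acc_C(f)=\bE_{\cD_X}[a_f\one_C],\qquad
\err_C(f)=\bE_{\cD_X}\bigl[(a_f(1-f)+(1-a_f)f)\one_C\bigr].
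\]

\begin{definition}[Leakage]
The \emph{acceptance leakage} of the learner at $\cD_X$ is the supremum of $|\acc_C(f)-\acc_C(f')|$ over all $C\in\cC$ and all $f,f'$ that agree on $C$. The \emph{error leakage} is defined in the same way from $\err_C$.
\end{definition}

If $f=f'$ on $C$, samples from $\cD_f$ and $\cD_{f'}$ can be coupled to have the same points, and the same labels inside $C$. So if a learner is individually robust against label corruption, accepting $x$ with probability $p(x)$ gives both leakages at most $\varepsilon+\delta$.

\section{Individual Robustness from Averaging}

Suppose $S$ and $S'$ agree on $C$. If the residuals $y-p$ and $y-p'$ are both uncorrelated with a test $g\one_C$, then so is $p-p'$. The test $g=1$ gives robustness of the mean. Individual robustness would follow from the test $g=\operatorname{sign}(p-p')$, but this is circular: each predictor would have to pass a test that is as complex as the other predictor.

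\subsection{An Averaging Inequality}

We break the circle with sequences $p_1,\dots,p_K$ and $p'_1,\dots,p'_K$ of increasing complexity. Each term can pass tests built from \emph{earlier} terms of both sequences. The next lemma, applied at each point to $e_k=p_k(x)-p'_k(x)$, shows that such tests are enough to control the difference of the averages.

\begin{lemma}[Averaging]\label{lem:avg}
Let $e_1,\dots,e_K\in\bR$, and put $e_k=0$ for $k\le0$. For an integer $b\ge1$ and a real $\sigma>0$, define
\[
s_k=\sum_{i\ge0}e_{k-ib},\qquad \Delta_k=e_k-e_{k-b},\qquad g_k=\phi\Bigl(\frac{s_{k-b}+e_{k-b}}\sigma\Bigr).
\]
Then
\[
\Bigl|\sum_{k=1}^Ke_k\Bigr|\le\sum_{k=1}^Kg_ke_k+\frac{b\sigma}2+\frac1{2\sigma}\sum_{k=1}^K\Delta_k^2 .
\]
\end{lemma}

Take $\sigma=1$ and integrate over a group of mass $q$. The last two terms will contribute $O(bq)$, because every change in the predictor is paid for by a drop in squared loss on the group. The first term will contribute $O(bq+2^{-b})$, because $g_k$ only involves models that are $b$ scales simpler than $p_k$. Choosing $b\approx\log(2/q)$ and dividing by $K$ gives the rate $q\log(2/q)/K$. The lag $b$ appears only in the analysis, so one predictor serves groups of all sizes.

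\subsection{Lower Bounds}

No algorithm can improve on this rate.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose there are $k$ partitions of $X$, each into at most $r$ groups from $\cC$, whose common refinement has at least $100n$ nonempty cells. Let $\cD_X$ be uniform on a set containing one point from each cell.
\begin{enumerate}
\item If a learner has $\err_X(f)\le0.01$ for $f\equiv0$ and $f\equiv1$, its error leakage is at least $1/(5rk)$.
\item If, for every $f$, $\err_X(f)$ exceeds the error of the best constant classifier by at most $0.01$, its acceptance leakage is at least $1/(5rk)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $2\le r\le n$ and $k=\lceil\log_r(100n)\rceil$. Let $\cD_X$ be uniform on $X=[r]^k$, and let $\cC$ consist of the groups $\{x:x_i=v\}$, each of mass $q=1/r$. Under the respective assumptions of Theorem~\ref{thm:lower}, the two leakages are $\Omega(q\log(1/q)/\log n)$.
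\end{corollary}

\section{Implementing Individual Robustness}

\subsection{Averaging over Scales}

Fix a dictionary $\cG$ of functions $X\to[-1,1]$. It contains the group indicators and any benchmark predictors of interest. Let $d\ge1$ be such that $\cG$ has at most $n^d$ distinct restrictions to any $n$ points. One can take $d=\log(2|\cG|)$ or, if $\cG$ is Boolean, one plus its VC dimension. For $\delta\in(0,1/2]$ put
\[
N=\frac n{d\log(n/\delta)} .
\]
Throughout this section we assume that $N$ exceeds a sufficiently large absolute constant.

A \emph{program} $P$ is a list of $|P|$ functions $X\to\bR$, called gates. Each gate is one of the following:
\begin{itemize}
\item a member of $\cG$, or a constant $a/a'$ with integers $|a|\le n$ and $1\le a'\le n$;
\item the sum, product, minimum or maximum of two earlier gates;
\item $\one[f>\theta]$, for an earlier gate $f$ and a real number $\theta$.
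\end{itemize}
An \emph{extension} of $P$ is obtained by appending zero or more gates.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Averaging over Scales}

\smallskip
\textbf{Parameters:} $K=\lfloor\frac18\log N\rfloor$ and $\lambda_k=4^{-K-k}$.

\textbf{Input:} a dataset $S$.

\textbf{Step 1: Fitting.} Let $P_0$ consist of the single gate $p_0=0$. For $k=1,\dots,K$, choose an extension $P_k$ of $P_{k-1}$ and a $[0,1]$-valued gate $p_k$ of $P_k$ to minimize
\[
\bE_S[(y-p_k)^2]+\lambda_k|P_k| .
\]
\textbf{Step 2: Averaging.} Return $p=\frac1K\sum_{k=1}^Kp_k$.
\end{minipage}}
\end{center}

The minimum exists because programs of a given size have finitely many restrictions to $S$. Ties are broken by a fixed rule.

\begin{theorem}[Individual Robustness]\label{thm:robust}
For every $\cD_X$, the following holds with probability at least $1-\delta$ over i.i.d.\ points $x_1,\dots,x_n\sim\cD_X$. Let $S$ be any labeling of these points, let $S'$ be any dataset of at most $2n$ records, and let $p,p'$ be the outputs of Algorithm 1 on $S,S'$. Then every $C\in\cC$ of mass $q>0$ satisfies
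\begin{equation}\label{eq:main}
\bE_{\cD_X}\bigl[|p-p'|\,\one_C\bigr]=O\Bigl(\dist_C(S,S')+\frac{q\log(2/q)}{\log N}+N^{-1/9}\Bigr).
\end{equation}
In particular, $2^{O(1/\varepsilon)}d\log(d/\delta)$ samples suffice for $(\cC,n,\varepsilon,\delta)$-individual robustness with coefficient $O(1)$.
\end{theorem}

\subsection{Omniprediction Guarantee}

A \emph{loss} is a function $\ell:\{0,1\}\times Z\to[0,1]$, where $Z$ is a set of actions. Put $\partial\ell(z)=\ell(1,z)-\ell(0,z)$, and extend $\ell$ to all $v\in\bR$ by $\ell(v,z)=\ell(0,z)+v\,\partial\ell(z)$. We assume that $\ell(v,\cdot)$ always has a minimizer, and we fix one, $\kappa_\ell(v)$. This is the usual post-processing of a prediction into an action.

A rule $h:X\to Z$ is a \emph{benchmark} for $\ell$ if $\partial\ell\circ h$ is a linear combination of $1$ and members of $\cG$ with total absolute weight at most $3$. Any rule that depends on one Boolean member of $\cG$ is a benchmark for every loss. Any $[0,1]$-valued member of $\cG$ is a benchmark for the squared loss. Other pairs $(\ell,h)$ can be included by adding $\partial\ell\circ h$ to $\cG$.

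An average of calibrated predictors need not be calibrated, so the standard route to omniprediction is unavailable. Instead we show that adding one more scale to the running average cannot make the actions appreciably worse.

\begin{theorem}[Omniprediction on Every Group]\label{thm:omni}
Let $p$ be the output of Algorithm 1 on $n$ i.i.d.\ samples from any distribution $\cD$. With probability at least $1-\delta$, for every loss $\ell$, benchmark $h$, shift $\xi\in\bR$ and $C\in\cC\cup\{X\}$ of mass $q$,
\[
\bE_\cD\bigl[\ell(y,\kappa_\ell(p+\xi))\one_C\bigr]\le\bE_\cD\bigl[\ell(y,h)\one_C\bigr]+2|\xi|q+O(N^{-1/9}).
\]
\end{theorem}

Robust decisions require some randomization. Even on a one-point domain, a deterministic decision that follows the labels is reversed by a single flip on some dataset. We use the \emph{$\alpha$-smoothed decision} $\kappa_\ell(p(x)+\xi)$, where $\xi$ is uniform on $[-\alpha,\alpha]$.

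\begin{corollary}[Multigroup Robust Decisions]\label{cor:decisions}
Let $\alpha>0$. In the setting of Theorem~\ref{thm:omni}, the $\alpha$-smoothed decisions have excess loss at most $\alpha q+O(N^{-1/9})$ on $C$. In the setting of Theorem~\ref{thm:robust}, let $\mathsf{TV}_\ell(x)$ be the total variation distance between the smoothed decisions at $x$ under $p$ and $p'$. Then
\[
\bE_{\cD_X}\Bigl[\one_C\sup_\ell\mathsf{TV}_\ell\Bigr]=\frac1\alpha\cdot O\Bigl(\dist_C(S,S')+\frac{q\log(2/q)}{\log N}+N^{-1/9}\Bigr).
\]
\end{corollary}

\begin{proof}
For the first claim, average Theorem~\ref{thm:omni} over $\xi$. For the second, the laws of $p(x)+\xi$ and $p'(x)+\xi$ are at total variation distance at most $|p(x)-p'(x)|/(2\alpha)$, and applying $\kappa_\ell$ cannot increase this distance.
\end{proof}

Take the zero-one loss, $\alpha=1/200$ and $\delta=1/n$ on the family in Corollary~\ref{cor:lower}, where $d=O(\log n)$. For large $n$, the smoothed decisions meet both assumptions of Theorem~\ref{thm:lower}. Hence, for $n^{-1/10}\le q\le1/2$, the optimal acceptance leakage and the optimal error leakage on that family are both
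\[
\Theta\Bigl(\frac{q\log(1/q)}{\log n}\Bigr).
\]

\subsection{Additional Extensions and Remarks}\label{sec:remarks}

\paragraph{Means remain robust at a polynomial rate.} By \eqref{eq:self} below, $|\bE_S[(y-p)\one_C]|=O(N^{-1/9})$ on every dataset of at most $2n$ records. Together with Lemma~\ref{lem:uc}, this is the sufficient condition of \cite{HPS}. So Algorithm 1 also satisfies their definition, with error $O(N^{-1/9})$, on such datasets.

\paragraph{Multi-class labels.} Theorem~\ref{thm:robust} extends to $r$ classes, with Euclidean distance in \eqref{eq:main} and $d+\log r$ in place of $d$. Encode the labels as basis vectors of $\bR^r$, and let each $p_k$ take values in the simplex. The gates are now basis vectors, sums, products with an allowed constant or a group indicator, and projections onto the simplex and the unit ball. These projections replace clipping to $[0,1]$ and $\phi$. The proofs of Lemma~\ref{lem:avg} and Theorem~\ref{thm:robust} then apply with inner products in place of products.

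\paragraph{Running time.} Low leakage forces a learner to learn noisy parities. Take the coordinate groups on the uniform cube $\{0,1\}^D$. Restricted to either value of one of its variables, a parity of $j$ variables with a random sign is a parity of $j-1$ variables with a random sign. The hybrid argument of Appendix~\ref{app:lower} therefore applies. A learner that has error leakage $\varepsilon$ and is within $0.01$ of the best constant has error at most $0.11+2k\varepsilon$ on randomly signed $k$-sparse parities with noise rate $0.1$. A polynomial-time version of Corollary~\ref{cor:decisions} would thus learn noisy parities of $\Omega(\log D)$ variables in polynomial time, which is not known to be possible.

\section{The Sample Complexity of Each Family of Groups}

We now fix a family $\cC$ that is closed under complement and has VC dimension $d\ge1$. Let $\pi(k)$ be the largest number of nonempty cells in the partition of $X$ generated by at most $k$ groups. Note that $\pi(k+k')\le\pi(k)\pi(k')$.

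A \emph{one-group rule} is a predictor that is constant on $C$ and on $X\setminus C$ for some $C\in\cC$. Let $n^*(\cC,\varepsilon)$ be the least $n$ for which some deterministic learner has the following two properties.
\begin{itemize}
\item It is $(\cC,n,\varepsilon,\varepsilon)$-individually robust against label corruption, with coefficient $2$.
\item On $n$ samples from any distribution, with probability at least $1-\varepsilon$, its squared loss is at most $\varepsilon$ more than that of the best one-group rule.
\end{itemize}

\begin{theorem}[Characterization]\label{thm:char}
There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for every such family and every $\varepsilon\le\varepsilon_0$,
\[
\Bigl(\frac{\pi(\lceil1/\varepsilon\rceil)\,d}\varepsilon\Bigr)^{c_1}\le n^*(\cC,\varepsilon)\le\Bigl(\frac{\pi(\lceil1/\varepsilon\rceil)}\varepsilon\Bigr)^{c_2}d .
\]
\end{theorem}

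For example, halfspaces on a sufficiently fine grid in $\bR^D$ have $\pi(k)=\sum_{i\le D}\binom ki$. Their sample complexity is $(2^{1/\varepsilon}D)^{\Theta(1)}$ when $1/\varepsilon\le D$, and $\varepsilon^{-\Theta(D)}$ when $1/\varepsilon\ge D^2$.

The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, write $1/\varepsilon\approx tL$, where $L\approx\log\pi(1/\varepsilon)$. We gain the factor $t$ from a random partition into $2^{O(L)}$ cells, most of which lie almost entirely on one side of any given group. We gain the factor $L$ by averaging over $L$ scales inside each cell. For these gains to multiply, a small minority in a cell must have a correspondingly small effect on the majority. Algorithm 1 does not promise this, so inside the cells we use a convex version of it.

\section{Discussion and Future Work}

Overlapping groups can have their means protected with polynomially many samples, but protecting their decisions can take exponentially many. At that sample size one can also protect individual predictions and retain omniprediction. Two questions remain. Theorem~\ref{thm:char} builds its partition from the unlabeled points, so it does not cover insertions and deletions, and we do not know whether the same characterization holds for them. We also do not know the optimal dependence on $\alpha$ in Corollary~\ref{cor:decisions}.

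\appendix
\section{Missing Proofs}

We use standard facts about the Rademacher complexity $\mathfrak R(F)=\bE\sup_{f\in F}|\frac1n\sum_i\zeta_if(x_i,y_i)|$, where the $\zeta_i$ are independent random signs \cite{BBL,LT}. Let $F$ be bounded by an absolute constant.
\begin{itemize}
\item With probability $1-\delta$, all empirical means in $F$ are within $O(\mathfrak R(F)+\sqrt{\log(1/\delta)/n})$ of their expectations.
\item If $F$ has at most $M$ restrictions to any $n$ points, then $\mathfrak R(F)=O(\sqrt{\log(2M)/n})$. If $F$ is Boolean with VC dimension $d\ge1$, then $\mathfrak R(F)=O(\sqrt{d/n})$.
\item Taking the absolutely convex hull preserves $\mathfrak R$. Composing with a $1$-Lipschitz map that fixes $0$, and may depend on the record, at most doubles it.
\end{itemize}

\subsection{Section 5}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\Phi(s)=\max_{|g|\le1}(gs-\sigma g^2/2)$. This function is convex, with $\Phi(0)=0$ and $\Phi(s)\ge|s|-\sigma/2$. Its derivative $\phi(s/\sigma)$ is $1/\sigma$-Lipschitz. Put $z=s_{k-b}+e_{k-b}$, so that $g_k=\Phi'(z)$ and $s_k=z+\Delta_k$. Smoothness and then convexity give
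\[
\Phi(s_k)\le\Phi(z)+g_k\Delta_k+\frac{\Delta_k^2}{2\sigma}
\le\Phi(s_{k-b})+g_ke_{k-b}+g_k\Delta_k+\frac{\Delta_k^2}{2\sigma}.
\]
Summing over $k=1,\dots,K$ yields $\sum_{K-b<k\le K}\Phi(s_k)\le\sum_kg_ke_k+\sum_k\Delta_k^2/(2\sigma)$. The $b$ numbers $s_k$ on the left add up to $\sum_ke_k$, so the left side is at least $|\sum_ke_k|-b\sigma/2$.
\end{proof}

\subsection{Section 6}

Put $\gamma=K2^{-K}$. Then $K\gamma=O(N^{-1/9})$.

\begin{lemma}[Sizes and Tests]\label{lem:tests}
On every dataset $S$ of at most $2n$ records, Algorithm 1 satisfies $\sum_{k=1}^K\lambda_k|P_k|\le3$. In particular $|P_K|\le3\sqrt N$. Moreover, let $g$ be a gate of an extension of $P_k$ by $s$ gates, where $k\ge1$, and let $\tau\in\{1,\frac12,\dots,2^{-K}\}$. Then
\begin{equation}\label{eq:test}
2\bigl|\bE_S[(y-p_k)g]\bigr|\le\tau\,\bE_S[g^2]+\lambda_k(s+6)/\tau .
\end{equation}
If $|g|\le1$ and $s=O(K)$, then
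\begin{equation}\label{eq:self}
\bigl|\bE_S[(y-p_k)g]\bigr|=O(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
The pair $(P_{k-1},p_{k-1})$ is a candidate in round $k$. Hence $w_k:=\lambda_k(|P_k|-|P_{k-1}|)$ is at most the drop in loss in that round, and $\sum_kw_k\le\bE_S[y^2]\le2$. Since $\lambda_k|P_k|=\lambda_k+\sum_{j\le k}4^{j-k}w_j$, we get $\sum_k\lambda_k|P_k|\le\frac13+\frac83$. Also $1/\lambda_K=16^K\le\sqrt N$.

Six more gates compute $p_k\pm\tau g$ clipped to $[0,1]$, for either sign, and clipping does not increase the loss. By optimality,
\[
\bE_S[(y-p_k)^2]\le\bE_S[(y-p_k\mp\tau g)^2]+\lambda_k(s+6).
\]
Expanding gives \eqref{eq:test}. Taking $\tau=2^{-K}$ gives \eqref{eq:self}.
\end{proof}

\begin{lemma}[Uniform Convergence]\label{lem:uc}
Let $F$ be the class of $[-1,1]$-valued gates of programs of size at most $s=O(\sqrt N)$. With probability $1-\delta$ over $n$ i.i.d.\ points, every $f\in F$ has empirical mean within $O(N^{-1/4})$ of its expectation. The same holds for the functions $(y-f)g$, with $f,g\in F$, over $n$ i.i.d.\ records.
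\end{lemma}

\begin{proof}
Given the values of the earlier gates on $n$ points, the next gate has at most $n^d+n(2n+1)+4s^2+s(n+1)=n^{O(d)}$ possible restrictions. Both classes therefore have $n^{O(ds)}$ restrictions. The deviation is $O(\sqrt{(ds\log n+\log(1/\delta))/n})=O(\sqrt{s/N})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Work on the event of Lemma~\ref{lem:uc}, which depends only on $x_1,\dots,x_n$. Fix $S,S',C$, and let primes denote the run on $S'$. Put
\[
\eta=\dist_C(S,S'),\qquad\hat q=\bE_S[\one_C],\qquad b=\min\{K,\lceil\log(2/q)\rceil\}.
\]
Set $p_k=p'_k=p_0$ for $k\le0$, and let $e_k=p_k-p'_k$. Define the functions $s_k,\Delta_k,g_k$ pointwise as in Lemma~\ref{lem:avg}, with $\sigma=1$. That lemma gives
\begin{equation}\label{eq:start}
K\,\bE_S[\one_C|p-p'|]\le\sum_{k=1}^K\bE_S[\one_Cg_ke_k]+\frac{b\hat q}2+\frac V2,
\end{equation}
where $V=\sum_{k=1}^KV_k$ and $V_k=\bE_S[\one_C\Delta_k^2]+\bE_{S'}[\one_C\Delta_k^2]$.

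\emph{Step 1: the increments.} We have the identity
\[
(p_k-p_{k-b})^2=(y-p_{k-b})^2-(y-p_k)^2-2(y-p_k)(p_k-p_{k-b}).
\]
Multiply by $\one_C$, apply $\bE_S$, and sum over $k$. The first two terms telescope to at most $b\hat q$. The program $P_k$ already contains $p_{k-b}$, so \eqref{eq:self} applies to $\one_C(p_k-p_{k-b})$. Thus
\[
\sum_k\bE_S[\one_C(p_k-p_{k-b})^2]\le b\hat q+O(K\gamma).
\]
The same bound holds for the primed sequence under $\bE_{S'}$, with $\hat q+\eta$ in place of $\hat q$. Exchanging $\bE_S$ and $\bE_{S'}$ changes each summand by at most $\eta$. Since $b\le K$, we conclude that
\begin{equation}\label{eq:V}
V=O\bigl(b\hat q+K\eta+K\gamma\bigr).
\end{equation}

\emph{Step 2: the tests.} One edit inside $C$ changes $\bE_S[(y-p'_k)\one_Cg_k]$ by at most $1/n$, with the functions $p_k'$ and $g_k$ held fixed. Since $e_k=(y-p'_k)-(y-p_k)$,
\begin{equation}\label{eq:swap}
\bE_S[\one_Cg_ke_k]\le\eta+\bigl|\bE_{S'}[(y-p'_k)\one_Cg_k]\bigr|+\bigl|\bE_S[(y-p_k)\one_Cg_k]\bigr|.
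\end{equation}
We split $g_k$ according to the scales it uses. For each $i\ge1$ with $j:=k-ib\ge1$, let
\[
h_{k,i}=\phi(s_j+ie_j)-\phi\bigl(s_{j-b}+(i+1)e_{j-b}\bigr).
\]
These functions telescope to $\sum_ih_{k,i}=g_k$. The two arguments of $\phi$ differ by $(i+1)\Delta_j$, so $|h_{k,i}|\le(i+1)|\Delta_j|$.

The function $\one_Ch_{k,i}$ can be computed from $P_k$ by appending a copy of $P'_j$ and $O(K)$ further gates. Symmetrically, it can be computed from $P'_k$ by appending $P_j$ and $O(K)$ gates. Put $W_j=\lambda_j(|P_j|+|P'_j|+K)$. By Lemma~\ref{lem:tests}, $\sum_jW_j=O(1)$. Apply \eqref{eq:test} to both runs with $\tau=2^{-ib}$, which is allowed because $ib<K$. Since $\lambda_k/\tau=2^{-ib}\lambda_j$, we obtain
\[
\bigl|\bE_{S'}[(y-p'_k)\one_Ch_{k,i}]\bigr|+\bigl|\bE_S[(y-p_k)\one_Ch_{k,i}]\bigr|
\le2^{-ib}\bigl((i+1)^2V_j+O(W_j)\bigr).
\]
The pair $(j,i)$ determines $k$. Summing over all such pairs and using \eqref{eq:swap},
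\begin{equation}\label{eq:tests}
\sum_k\bE_S[\one_Cg_ke_k]\le K\eta+O(V+2^{-b}).
\end{equation}

\emph{Step 3: generalization.} Combining \eqref{eq:start}, \eqref{eq:V} and \eqref{eq:tests} gives
\[
\bE_S[\one_C|p-p'|]=O\Bigl(\eta+\gamma+\frac{b\hat q+2^{-b}}K\Bigr).
\]
Whatever $S'$ is, both $\one_C$ and $\one_C|p-p'|$ have programs of size $O(\sqrt N)$. By Lemma~\ref{lem:uc}, we may replace $\bE_S$ by $\bE_{\cD_X}$ and $\hat q$ by $q$ at a cost of $O(N^{-1/4})$. Finally, $2^{-b}\le q+2^{-K}$ and $K=\Theta(\log N)$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omni}]
Work on the second event of Lemma~\ref{lem:uc}. Let $\bar p_k=\frac1k\sum_{j=1}^kp_j$. Define decision rules $z_0=h$ and $z_k=\kappa_\ell(\bar p_k+\xi)$ for $1\le k\le K$. We claim that, pointwise,
\begin{equation}\label{eq:btl}
\ell(p_k+\xi,z_k)\le\ell(p_k+\xi,z_{k-1}).
\end{equation}
For $k=1$ this is the definition of $\kappa_\ell$. For $k\ge2$, since $\ell$ is affine in its first argument,
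\[
\ell(p_k+\xi,z)=k\,\ell(\bar p_k+\xi,z)-(k-1)\,\ell(\bar p_{k-1}+\xi,z).
\]
The first loss on the right is minimized by $z_k$ and the second by $z_{k-1}$, which proves \eqref{eq:btl}.

Adding the optimality inequalities at two values of $v$ shows that $v\mapsto\partial\ell(\kappa_\ell(v))$ is nonincreasing. It takes values in $[-1,1]$, and $X$ is finite. So for $j\ge1$, the function $\partial\ell\circ z_j$ is a linear combination of $1$ and thresholds $\one[\bar p_j>\theta]$ with total absolute weight at most $3$. For $j=0$ the same holds with members of $\cG$ in place of thresholds. When $j\le k$, each of these functions, multiplied by $\one_C$, can be computed by appending $O(K)$ gates to $P_k$. By \eqref{eq:self} and Lemma~\ref{lem:uc},
\[
\bigl|\bE_\cD[(y-p_k)\,\partial\ell(z_j)\one_C]\bigr|=O(\gamma+N^{-1/4})=O(\gamma)\qquad(0\le j\le k).
\]
Now $\ell(y+\xi,z)=\ell(p_k+\xi,z)+(y-p_k)\partial\ell(z)$, so \eqref{eq:btl} implies
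\[
\bE_\cD[\ell(y+\xi,z_k)\one_C]\le\bE_\cD[\ell(y+\xi,z_{k-1})\one_C]+O(\gamma).
\]
Sum over $k$, and use $|\ell(y+\xi,z)-\ell(y,z)|\le|\xi|$ for $z=z_0$ and $z=z_K$.
\end{proof}

\subsection{Section 7}

Here we prove the upper bound in Theorem~\ref{thm:char}. The first two lemmas provide the random partition.

\begin{lemma}\label{lem:growth}
Let $k,L$ be positive integers with $\pi(k)\le2^L$, and suppose that $t=k/L$ satisfies $2^{20}\le t\le2^L$. Then $\pi(\lfloor k\sqrt t\rfloor)\le2^{11L}$.
\end{lemma}

\begin{proof}
Let $m=\lfloor k\sqrt t\rfloor$ and $j=\lceil4L/\log t\rceil$, so that $j\le5L/\log t\le L$. The cells generated by $m$ groups correspond to a family of subsets of $[m]$ with at most $2^L$ traces on each $k$-set. Every set family can be replaced by a downward closed family of the same size that has no more traces on any set \cite{Alon,Frankl}. We may therefore assume that the family is downward closed and that each $k$-set contains at most $2^L$ members.

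Repeat the following step while possible. Find a member $A$ with $|A|<j$ such that the members containing $A$ together cover at most $k$ elements, and delete all members containing $A$. This keeps the family downward closed and deletes at most $2^L$ members. Each $A$ is used at most once, so the number of steps is at most $(em/j)^j\le t^{2j}\le2^{10L}$. It suffices to show that nothing remains.

Suppose otherwise. Every remaining member of size $i<j$ extends by one element in more than $k-i$ ways, so at least $\binom kj$ members of size $j$ remain. The expected number of them inside a random $k$-set is at least
\[
\binom kj^2\Big/\binom mj\ge\Bigl(\frac{k^2}{ejm}\Bigr)^j\ge\Bigl(\frac{\sqrt t}e\Bigr)^j>t^{j/4}\ge2^L,
\]
a contradiction.
\end{proof}

For a distribution $\mu$ on $X$ and a set $R$, put $\beta_R(C)=\mu(R\cap C)\mu(R\setminus C)/\mu(R)$, or $0$ if $\mu(R)=0$.

\begin{lemma}\label{lem:partition}
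For every $\mu$ and $m\ge1$, there is a distribution over partitions $\Pi$, each generated by at most $m$ groups, such that $\bE_\Pi\sum_{R\in\Pi}\beta_R(C)\le\frac1m\log\pi(m)$ for every $C\in\cC$.
\end{lemma}

\begin{proof}
Let $H$ denote entropy under $x\sim\mu$. Since $v(1-v)$ is at most the binary entropy of $v$, we have $\sum_{R\in\Pi}\beta_R(C)\le H(\one_C\mid\Pi)$. Take any distribution $w$ on $\cC$ and draw $C_1,\dots,C_m\sim w$ independently. For every outcome, the chain rule gives
\[
\sum_{i=1}^mH(\one_{C_i}\mid\one_{C_1},\dots,\one_{C_{i-1}})\le\log\pi(m).
\]
So for some $i$, some choice of $C_1,\dots,C_{i-1}$ generates a partition with $\bE_{C\sim w}H(\one_C\mid\Pi)\le\frac1m\log\pi(m)$. The minimax theorem for finite games completes the proof.
\end{proof}

Next we define the convex version of Algorithm 1. Let $B_0$ be the absolutely convex hull of $1$ and the group indicators. Let $B_{j+1}$ be the absolutely convex hull of $B_j\cup\{f_+:f\in B_j\}$. These are compact sets of functions bounded by $1$. Let $\|\cdot\|_j$ be the norm with unit ball $B_j$, taken to be infinite outside the span of $B_j$. Both $\|f\|_{j+1}$ and $\|f_+\|_{j+1}$ are at most $\|f\|_j$. The identities
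\[
\phi(f)=(f+1)_+-(f-1)_+-1,\qquad
\one_Cg=(g-\one_{X\setminus C})_+-(-g-\one_{X\setminus C})_+\quad(|g|\le1)
\]
show that
\begin{equation}\label{eq:closure}
\|\one_C\,\phi(f)\|_{j+2}\le4\|f\|_j+8 .
\end{equation}

Fix the points $x_1,\dots,x_n$, and let $\mu$ be their empirical distribution. We regard labelings and functions as vectors indexed by the records. For $R\subseteq X$, write $\langle f,g\rangle_R=\frac1n\sum_{i:x_i\in R}f_ig_i$ and $|f|_R^2=\langle f,f\rangle_R$. Given $\lambda>0$ and a labeling $y$, put $\lambda_j=\lambda2^{-j}$ and, breaking ties by a fixed rule, choose
\begin{equation}\label{eq:lasso}
f_j\in\operatorname*{argmin}_f\ \tfrac12|y-f|_R^2+\lambda_j\|f\|_j\qquad(j\ge1).
\end{equation}
Let $p^R$ be $\frac1K\sum_{j=1}^Kf_j$ clipped to $[0,1]$.

\begin{lemma}[Robustness in One Cell]\label{lem:cell}
Let $p^R,p'^R$ be obtained from labelings $y,y'$ that differ on $n\eta_R$ records in $R\cap C$, where $C\in\cC$. For every integer $b\ge2$,
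\[
\bE_\mu\bigl[\one_{R\cap C}|p^R-p'^R|\bigr]\le\eta_R+O(\lambda)+O\Bigl(\frac bK\Bigr)\sqrt{\mu(R)}\sqrt{\eta_R+\beta_R(C)+2^{-b}\mu(R)} .
\]
\end{lemma}

\begin{proof}
Assume $\mu(R\cap C)>0$, since otherwise there is nothing to prove. Perturbing $f_j$ in \eqref{eq:lasso} in the direction $\pm g$, and rescaling it, gives
\begin{equation}\label{eq:kkt}
|\langle y-f_j,g\rangle_R|\le\lambda_j\|g\|_j\ \text{ for all }g,\qquad
\langle y-f_j,f_j\rangle_R=\lambda_j\|f_j\|_j .
\end{equation}
Using $f_j$ as a candidate at level $j+1$ shows that the optimal value drops by at least $\lambda_j\|f_j\|_j/2$. The value at level $1$ is at most $\mu(R)/2$, so $\sum_j\lambda_j\|f_j\|_j\le\mu(R)$. The same facts hold for $y'$.

Put $u=y-y'$ and $e_j=f_j-f'_j$, with $e_j=0$ for $j\le0$. Combining the facts for the two labelings,
\begin{equation}\label{eq:three}
\sum_{j\ge1}\lambda_j\|e_j\|_j\le2\mu(R),\qquad
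|\langle u-e_j,g\rangle_R|\le2\lambda_j\|g\|_j,\qquad
\langle u-e_j,e_j\rangle_R\ge0 .
\end{equation}
For the last inequality, note that the inner product equals $\langle y-f_j,f_j-f'_j\rangle_R+\langle y'-f'_j,f'_j-f_j\rangle_R$. By \eqref{eq:kkt}, these terms are at least $\lambda_j(\|f_j\|_j-\|f'_j\|_j)$ and its negative, respectively.

Define $\Delta_j$ and $g_j$ as in Lemma~\ref{lem:avg}, with $\sigma$ to be chosen. We have
\[
|\Delta_j|_R^2=|u-e_{j-b}|_R^2-|u-e_j|_R^2-2\langle u-e_j,e_j\rangle_R+2\langle u-e_j,e_{j-b}\rangle_R .
\]
Summing over $j$ and using \eqref{eq:three},
\[
\sum_{j=1}^K|\Delta_j|_R^2\le b|u|_R^2+8\cdot2^{-b}\mu(R),\qquad\text{where }|u|_R^2\le\eta_R+\mu(R\setminus C).
\]
For $j\le b$ we have $g_j=0$. For $j>b$, inequality \eqref{eq:closure} and $b\ge2$ give
\[
\|\one_Cg_j\|_j\le8+\frac8\sigma\sum_{i\ge1:\ ib<j}\|e_{j-ib}\|_{j-ib}.
\]
Also $\langle u,\one_Cg_j\rangle_R\le\eta_R$. Hence, by \eqref{eq:three},
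\[
\sum_{j=1}^K\langle e_j,\one_Cg_j\rangle_R\le K\eta_R+2\sum_{j=1}^K\lambda_j\|\one_Cg_j\|_j
\le K\eta_R+O(\lambda)+O\bigl(2^{-b}\mu(R)/\sigma\bigr).
\]
Clipping is $1$-Lipschitz, so integrating Lemma~\ref{lem:avg} over $R\cap C$ yields
\[
K\,\bE_\mu\bigl[\one_{R\cap C}|p^R-p'^R|\bigr]\le K\eta_R+O(\lambda)+O(b)\Bigl(\sigma\mu(R\cap C)+\frac{\eta_R+\mu(R\setminus C)+2^{-b}\mu(R)}\sigma\Bigr).
\]
Choose $\sigma$ to make the two terms in parentheses equal. Their product is at most $\mu(R)(\eta_R+\beta_R(C)+2^{-b}\mu(R))$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:char}]
Fix an integer $k\ge2$, and put $L=\lceil\log(k\pi(k))\rceil$ and $t=\max\{k/L,2\}$. We show that $2^{O(L)}d$ samples give robustness error, excess loss and failure probability $O(1/k)$. The theorem follows by taking $k$ to be a constant multiple of $\lceil1/\varepsilon\rceil$ and using submultiplicativity of $\pi$.

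\emph{The partition.} There is an integer $m\le2^{O(L)}$ such that
\[
M:=\pi(m)\le2^{O(L)},\qquad\tfrac1m\log\pi(m)=O(t^{-9}).
\]
If $t<2^{20}$, take $m=1$. Otherwise, Lemma~\ref{lem:growth} lets us replace $(k,L)$ by $(\lfloor k\sqrt t\rfloor,11L)$. The new ratio lies between $t^{5/4}$ and $t^{3/2}$, so the hypotheses of that lemma still hold. After ten such steps the ratio is at least $t^9$, and we let $m$ be the first entry of the resulting pair. Below, $k,L,t$ keep their original values.

Apply Lemma~\ref{lem:partition} to the empirical distribution $\mu$. The resulting distribution of $\Pi$ does not depend on the labels. The learner outputs the deterministic predictor
\[
p=\bE_\Pi\sum_{R\in\Pi}\one_R\,p^R,
\]
where $p^R$ is specified below, and $p^R=0$ if $\mu(R)=0$. By convexity, it suffices to bound the empirical distance and the empirical squared loss for each $\Pi$ and then average.

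Fix two labelings and a group $C$, and let $\eta=\dist_C(S,S')$. Match the copies of each point so that as few labels as possible differ. Then $\sum_{R\in\Pi}\eta_R=\eta$.

\emph{Case 1: $L\le t^8$.} Here $t^{-9}\le1/(tL)\le1/k$. Let $p^R$ be the mean label in $R$. Then $\mu(R\cap C)|p^R-p'^R|\le\eta_R+\beta_R(C)$, so
\[
\bE_\mu[\one_C|p-p'|]\le\eta+O(1/k).
\]
Let $h$ be a one-group rule based on $C'\in\cC$. On $R$, the mean label is at least as good as the value that $h$ takes on the heavier side of $C'$. The excess loss on $R$ is therefore at most $\min\{\mu(R\cap C'),\mu(R\setminus C')\}\le2\beta_R(C')$. The total is $O(1/k)$.

\emph{Case 2: $L>t^8$.} Define $p^R$ from \eqref{eq:lasso} with $K=L$ and $\lambda=1/(kM)$. Apply Lemma~\ref{lem:cell} with $b=\lceil9\log t\rceil$. Summing over cells, averaging over $\Pi$ and using Cauchy--Schwarz,
\[
\bE_\mu[\one_C|p-p'|]\le\eta+O\Bigl(\frac1k\Bigr)+O\Bigl(\frac bL\Bigr)\sqrt{\eta+t^{-9}}
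\le2\eta+O\Bigl(\frac1k+\frac{b^2}{L^2}+\frac b{Lt^{9/2}}\Bigr).
\]
Since $b=O(\log t)$ and $L>t^8$, the last two terms are $O(1/(tL))=O(1/k)$. A one-group rule $h$ has $\|h\|_0\le2$, so \eqref{eq:lasso} gives $|y-f_j|_R^2\le|y-h|_R^2+4\lambda$. Averaging and clipping preserve this bound. The total excess loss is at most $4M\lambda=O(1/k)$.

\emph{Generalization.} In Case 2, $\|f_j\|_j\le1/\lambda_j\le2^LkM$ for $j\le L$, and clipping is the map $f\mapsto f_+-(f-1)_+$. So in both cases $\|p^R\|_{L+1}\le2^{O(L)}$. Each cell is an intersection $R=\bigcap_iC_i$ of at most $m$ groups, and $\one_Rp^R=(p^R-\sum_i\one_{X\setminus C_i})_+$. Every possible output therefore lies in the fixed class
\[
F=\{f:X\to[0,1]\ :\ \|f\|_{L+2}\le2^{O(L)}\}.
\]
We have $\mathfrak R(B_0)=O(\sqrt{d/n})$ and $\mathfrak R(B_{j+1})\le3\mathfrak R(B_j)$, so $\mathfrak R(F)\le2^{O(L)}\sqrt{d/n}$. By contraction, the same bound holds for the functions $(y-f)^2$ and $\one_C|f-f'|=(|f-f'|-\one_{X\setminus C})_+$, where $f,f'\in F$ and $C\in\cC$. The class $F$ also contains the one-group rules. Thus $n=2^{O(L)}d$ samples transfer all the empirical bounds to the population, with error and failure probability $O(1/k)$.
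\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Pi_j$ be the common refinement of the first $j$ partitions, with $\Pi_0=\{X\}$. Let $f_j$ be the random labeling that gives each cell of $\Pi_j$ an independent $\mathrm{Bernoulli}(3/4)$ label. Let $\Psi$ be either $\acc$ or $\err$, and let $\varepsilon$ be the corresponding leakage.

Let $C$ be a group in the $j$th partition. The cells of $\Pi_j$ inside $C$ are exactly the nonempty intersections of $C$ with cells of $\Pi_{j-1}$. So the restrictions of $f_j$ and $f_{j-1}$ to $C$ have the same law, and the two labelings can be coupled to agree on $C$. Hence $|\bE\Psi_C(f_j)-\bE\Psi_C(f_{j-1})|\le\varepsilon$. Summing over the groups of the partition, and then over $j$, gives
\begin{equation}\label{eq:hybrid}
|\bE\Psi_X(f_k)-\bE\Psi_X(f_0)|\le rk\varepsilon .
\end{equation}

The labeling $f_0$ is constant. Under either assumption, therefore,
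\[
\bE\,\err_X(f_0)\le0.01,\qquad\bE\,\acc_X(f_0)\le0.76 .
\]
The labeling $f_k$ is independent across the support of $\cD_X$. A test point appears in the training sample with probability at most $0.01$. When it does not, its label is independent of the decision made on it. Writing $A=\bE\,\acc_X(f_k)$, we get
\[
\bE\,\err_X(f_k)\ge\tfrac14A+\tfrac34(1-A)-0.01=0.74-A/2\ge0.24 .
\]
With \eqref{eq:hybrid}, this proves the first part. For the second part, the constant classifier $1$ has expected error $1/4$ on $f_k$. So $0.74-A/2\le0.26$, that is, $A\ge0.96$. Now \eqref{eq:hybrid} gives $rk\varepsilon\ge0.2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:char}]
Take a learner with the two required properties at sample size $n$, and accept $x$ with probability $p(x)$. The error leakage is at most $2\varepsilon$ at every marginal. On constant labels the expected squared loss is at most $2\varepsilon$, so the classification error is at most $\sqrt{2\varepsilon}\le0.01$ when $\varepsilon_0$ is small.

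Let $k_0=\lfloor1/(21\varepsilon)\rfloor$. If $\pi(k_0)\ge100n$, then Theorem~\ref{thm:lower} with $r=2$ gives $2\varepsilon\ge1/(10k_0)$, which is false. Hence
\[
\pi(\lceil1/\varepsilon\rceil)\le\pi(k_0)^{22}\le(100n)^{22}.
\]

Two standard bounds finish the proof. On a single point, the learner distinguishes the label probabilities $\frac12\pm2\sqrt\varepsilon$, so $n=\Omega(1/\varepsilon)$. On a uniformly weighted shattered set of size $d$ with random labels, some one-group rule has zero loss. With $n\le d/2$ samples the learner would have expected squared loss at least $1/8$, so $n>d/2$. Multiplying the three bounds gives $\pi(\lceil1/\varepsilon\rceil)\,d/\varepsilon\le n^{O(1)}$.
\end{proof}

\end{document}
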